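\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\slot}{\textbf{slot:} }

\begin{document}

\title{The Energy Overhead of File Distribution among Identical Hosts: Variable Blocks and Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Verma et al.\ found the minimum energy needed to send a file from a server to $n$ clients when upload and download capacities are equal, the file is cut once into equal blocks, and hosts switch on and off for free. We remove the last two restrictions for identical hosts in slotted time. Take as the unit the fixed energy cost of a slot in which a host sends or receives. Let $L\ge2$ be the cost of staying on for one file transfer, and $A$ the cost of switching on and off. Every scheme spends at least $(n+1)(L+A)$. We prove that, if blocks may be split and merged and $n\ge3$, the least possible overhead above this amount is
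\[
\Theta\bigl(n\min\{A+\log n,\,n,\,\log L\}+\min\{A,L^{1/3}\}\bigr),
\]
with absolute constants. For $A=0$ we determine it to within $1.1$ units per client. It is about $\log_2\min\{n,L\}$ per client, whereas every fixed partition of the file needs $\Omega(\min\{n,\sqrt L\})$. If each host may be switched on only once, the overhead is $\Theta(\sqrt L)$ for two clients and $\Theta(n\log L+L^{1/3})$ for $n\ge3$. The lower bounds for variable blocks also hold with network coding.
\end{abstract}

\section{Introduction}

A host that is on in order to download a file can upload at almost no additional cost. Verma, Rizzo, Fern\'andez Anta, Cuevas Rum\'in and Azcorra \cite{source} built a theory of energy-efficient file distribution on this fact. In their model a host pays for the time it is on, for the blocks it handles, and for switching on and off. For equal upload and download capacities they give optimal schemes, and for identical hosts they also find the best number of blocks.

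That analysis has two restrictions. First, the file is cut once into equal blocks. This forces a compromise: a client has nothing to upload while its first block arrives, which favors small blocks, but every block has a fixed cost, which favors large ones. Second, switching is taken to be free, and its cost is examined only by simulation.

In this paper we determine how much can be gained by lifting the first restriction, and how much must be paid for lifting the second. We consider identical hosts with equal upload and download capacities, and we let them split and merge blocks. Each of the $n+1$ hosts must be switched on and must stay on for one file transfer. Only the energy beyond this, which we call the \emph{overhead}, depends on the scheme. With $L$ and $A$ as in the abstract, our contributions are the following.

\begin{itemize}
\item With free switching, the minimum overhead per client is $\log_2\min\{n,L\}+c$, where $1.9\le c\le3$. We find it exactly when $n$ is a multiple of a suitable power of two. The schemes of \cite{source} have overhead $\Theta(\min\{n,\sqrt L\})$ per client, and we show that no fixed partition into unequal blocks does better.
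\item If $n\ge2$ and every host is switched on only once, the overhead is at least $L^{1/3}$. The exponent is exact for every fixed $n\ge3$, while for $n=2$ it is $1/2$. For fixed $n$ and $A$, waking one client a second time makes the overhead independent of $L$.
\item For all $n\ge3$, $L\ge2$ and $A\ge0$ we determine the minimum overhead up to an absolute constant factor (Theorem~\ref{thm:main}).
\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} states the bounds and describes the schemes, and Section~\ref{sec:eval} evaluates them numerically for free switching. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{System Model, Problem Definition and Assumptions}
\label{sec:model}

\subsection{System Model and Assumptions}

A server $S$ holds a file of size $B$ that must reach the clients $H_1,\dots,H_n$. The hosts are fully connected, and each has upload and download capacity $u$. Time is divided into slots common to all hosts. The scheme chooses the duration $\gamma_\tau>0$ of each slot $\tau$.

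During a slot each host is either on or off. A host that is on can send one block to another host that is on, and can receive one block. A block has size at most $u\gamma_\tau$. A host that sends or receives is \emph{active}. A \emph{session} of a host is a maximal run of slots in which it is on. Energy is charged as in \cite{source}:
\begin{enumerate}
\item power $P$ while a host is on;
\item $\delta>0$ for each slot in which a host is active, whatever the block size (see \cite[Eq.~(1)]{source});
\item $P\alpha$ for switching on or off, that is, $2P\alpha$ per session.
\end{enumerate}
We ignore the time $\alpha$ taken by a switch. This does not affect the optimum, because a pause shorter than $2\alpha$ is cheaper to spend on.

Our model differs from the one analyzed in \cite{source} in what a block is. Here it may be \emph{any part of the data that the sender holds when the slot begins}, and the file is arbitrarily divisible. We say that a scheme uses a \emph{fixed partition} if the file is cut once into blocks, not necessarily equal, and every transfer carries one of them.

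We measure energy in units of $\delta$, time in units of $\delta/P$, and data in units of $u\delta/P$. Power and capacity are then $1$, and the file size and session cost are
\[
L=\frac{PB}{u\delta},\qquad A=\frac{2P\alpha}{\delta}.
\]
We assume $L\ge2$ throughout. Logarithms are to base $2$.

The \emph{amount of data} in a collection of blocks is the size of their union. Except in Theorem~\ref{thm:fixed}, our lower bounds use only three properties of this quantity. It is monotone. A block increases it by at most the size of the block, and by at most the amount held by the sender. A block does not increase it if the collection already includes everything the sender holds. Entropy has the same properties. Hence these bounds remain valid when the file is uniformly random, the schedule is fixed in advance, and blocks are arbitrary functions of the sender's data. Our schemes use no coding.

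\subsection{Problem}

Every client is on for time at least $L$, and so is the server, which must emit the whole file. Write the on-time of host $i$ as $L+w_i$ and call $w_i\ge0$ its \emph{waste}. Let $W$ be the total waste, including that of the server. Let $N$ be the number of pairs (host, slot) in which the host is active, and let $n+1+R$ be the number of sessions.

\begin{defi}
The \emph{overhead} of a scheme with energy $E$ is
\[
X=E-(n+1)(L+A)=W+N+AR.
\]
Its infimum over all schemes is $X^*$. Its infimum over \emph{single-session} schemes, those with $R=0$, is $X^*_1$.
\end{defi}

\subsection{Costs}

The \emph{gain} of a transfer is the increase it causes in the receiver's amount of data. Transfers of gain zero can be deleted, so we assume there are none. In particular the server never receives, and an empty client never sends.

Suppose client $i$ is on in slot $\tau$. Let $g_{i,\tau}$ and $o_{i,\tau}$ be the gains of its incoming and outgoing transfers, each $0$ if there is no such transfer. Put
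\[
w_{i,\tau}=\gamma_\tau-g_{i,\tau},\qquad v_{i,\tau}=\gamma_\tau-o_{i,\tau}.
\]
Both are nonnegative, and $w_i=\sum_\tau w_{i,\tau}$, the sum being over the slots in which $i$ is on. We call $v_i=\sum_\tau v_{i,\tau}$ the \emph{unused upload} of $i$. Let $m_i$ be the number of blocks that $i$ receives.

A client cannot send more than it holds. So in a slot in which its upload is fully used, it can at most double its data. This gives the first claim of the following lemma, proved in Appendix~\ref{app:basic}.

\begin{lem}
\label{lem:basic}
In every scheme, $v_i\ge L2^{1-m_i}$ for each client $i$. Moreover,
\[
\sum_{i=1}^n v_i\le L+W,\qquad N\ge n+\sum_{i=1}^n m_i .
\]
\end{lem}

\section{Theoretical Analysis}
\label{sec:theory}

We treat free switching first, then single-session schemes, and finally arbitrary switching costs.

\subsection{Free Switching}

\subsubsection{Lower Bounds}

By \cite[Theorems 2 and 3]{source}, the minimum energy with $\beta$ equal blocks and $A=0$ is $(n\beta+\max\{n,\beta\})(L/\beta+1)$. The corresponding overhead is
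\[
X_{\rm eq}(\beta)=n\beta+\max\{n,\beta\}+L\max\{0,n/\beta-1\}.
\]
Unequal sizes alone do not improve on this.

\begin{thm}
\label{thm:fixed}
A scheme that uses a fixed partition into $\beta$ blocks has $X\ge X_{\rm eq}(\beta)$. Furthermore, $\min_\beta X_{\rm eq}(\beta)=\Theta(n\min\{n,\sqrt L\})$.
\end{thm}

For general schemes the bound is logarithmic. Define
\[
\mu=\min\{n,L\},\qquad
\phi(L)=\min_{\ell\in\{0,1,2,\dots\}}\bigl(\ell+2+L2^{-\ell}\bigr).
\]

\begin{thm}
\label{thm:log}
For every $A\ge0$, every scheme satisfies
\[
X\ge n\phi(L)-L\quad\text{and}\quad X\ge n(\log\mu+1.9).
\]
\end{thm}

Both theorems are proved in Appendix~\ref{app:free}.

\subsubsection{Distribution Schemes}

These bounds are matched by a procedure known from parallel computing: a scatter followed by an all-gather with doubling messages \cite{chan,bruck}. It is shown as Algorithm~\ref{alg:double}. In the pseudocode, a slot lasts as long as its largest block, and hosts are on only when active.

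\begin{algorithm}[t]
\caption{Doubling: sends a part $F$ of the file to clients $G_0,\dots,G_{g-1}$ (indices modulo $g$)}
\label{alg:double}
\footnotesize
\begin{algorithmic}[1]
\STATE Cut $F$ into equal pieces $f_0,\dots,f_{g-1}$
\FOR{$i=0:g-1$}
\STATE \slot $S$ sends $f_i$ to $G_i$
\ENDFOR
\STATE $c\leftarrow1$
\WHILE{$c<g$}
\STATE $e\leftarrow\min\{c,g-c\}$
\STATE \slot each $G_i$ sends $f_i\cdots f_{i+e-1}$, as one block, to $G_{i-c}$
\STATE $c\leftarrow c+e$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Applying it to groups of clients of the right size gives the next result (Appendix~\ref{app:double}).

\begin{thm}
\label{thm:free}
Let $\ell^*$ attain the minimum in $\phi(L)$.
\begin{itemize}
\item[(a)] If $A=0$, then $n(\log\mu+1.9)\le X^*\le n(\log\mu+3)$.
\item[(b)] If $A=0$ and $2^{\ell^*}$ divides $n$, then $X^*=n\phi(L)-L$. That is, the minimum energy is exactly $n(L+\phi(L))$.
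\item[(c)] For all fixed $L$ and $A$, $X^*=n\phi(L)+O(1)$ as $n\to\infty$.
\end{itemize}
\end{thm}

\subsection{One Session per Host}

\subsubsection{Lower Bounds}

Algorithm~\ref{alg:double} lets clients sleep during the scatter. Forbidding this has a cost that is polynomial in $L$.

\begin{thm}
\label{thm:cube}
For $n\ge2$, every single-session scheme satisfies
\[
W(N^2+3N+1)\ge L,
\]
and hence $X\ge L^{1/3}$. If $n=2$, then $X\ge\sqrt L$.
\end{thm}

The proof (Appendix~\ref{app:cube}) turns on the time $t_2$ at which the second client starts. If $t_2$ is small, the first two clients are both nearly up to date with the server. One of them must be fed by another client at almost all times, and only small blocks are of use to it. If $t_2$ is large, the later clients can obtain the whole file only if the server sends about $t_2$ units of data to them directly. Meanwhile they must feed the first client, which can use only very small blocks.

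In particular $W>0$. With $\beta$ equal blocks and slots of duration $L/\beta$, as in \cite{source}, this forces $W\ge L/\beta$. Single-session schemes of that kind therefore have $X\ge L/\beta+n\beta\ge2\sqrt{nL}$.

The next bound accounts for the remaining clients. A client avoids a cost of order $\log L$ only if at some point it ends a path of transfers that starts at the server. The server can do this for one client per slot, and the clients so treated must then sleep or stay on through each other's slots.

\begin{thm}
\label{thm:three}
Every scheme has $X\ge\frac n{18}\min\{A,n,\log L\}$. Every single-session scheme has $X\ge\frac n{18}\min\{n,\log L\}$.
\end{thm}

The proof is in Appendix~\ref{app:three}.

\subsubsection{Distribution Schemes}

Our scheme passes the file from one group of four clients to the next, without the server. Each new group pays for what it receives by completing the download of the old group.

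\begin{defi}
Clients $Q_0,\dots,Q_3$ form a \emph{ready quartet} if the file has a partition into $F_0,F_1,F_2$, of sizes $L/2,L/4,L/4$, such that $Q_0$ and $Q_2$ hold exactly $F_0\cup F_1$, while $Q_1$ and $Q_3$ hold exactly $F_0\cup F_2$.
\end{defi}

In Algorithm~\ref{alg:hand} each newcomer uploads the first half of its download twice. It thus builds up a growing stock of data still to be uploaded, and the slots can double in length.

\begin{algorithm}[t]
\caption{Hand-over from a ready quartet $Q_0,\dots,Q_3$ to empty clients $Q'_0,\dots,Q'_3$ (indices modulo $4$)}
\label{alg:hand}
\footnotesize
\begin{algorithmic}[1]
\STATE Cut $F_1$ into $p_0,p_2$, $F_2$ into $p_1,p_3$, and $F_0$ into $q_0,\dots,q_3$, all of size $L/8$
\STATE Let $J\ge0$ be the least integer with $\varepsilon:=2^{-J}L/8\le1$
\STATE Cut each $p_i$ into consecutive pieces $p_i^0,\dots,p_i^J$, where $p_i^0$ has size $\varepsilon$ and $p_i^j$ has size $2^{j-1}\varepsilon$ for $j\ge1$
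\STATE \slot each $Q_i$ sends $p_i^0$ to $Q'_i$
\FOR{$j=0:J$}
\STATE \slot each $Q'_i$ sends $p_i^j$ to $Q_{i+1}$
\STATE \slot each $Q'_i$ sends $p_i^j$ to $Q_{i-1}$
\STATE In each of these two slots, $Q_i$ sends $Q'_i$ the next $|p_i^j|$ units of the string $p_iq_i$, or what remains of it
\ENDFOR
\STATE \slot each $Q'_i$ sends $p_iq_i$ to $Q'_{i+2}$
\STATE \slot each $Q'_i$ sends to $Q'_{i+1}$ the block $p_0q_0$ if $i$ is even, and $p_1q_1$ if $i$ is odd
\end{algorithmic}
\end{algorithm}

\begin{lem}
\label{lem:hand}
Algorithm~\ref{alg:hand} gives the whole file to the old quartet and leaves the new quartet on and ready. Each of the eight clients is on in consecutive slots, starting with the first. The algorithm adds at most $8$ to $W$ and $O(\log L)$ to $N$.
\end{lem}

It remains to produce the first ready quartet. We use $\Theta(L^{1/3})$ equal blocks and a schedule with no waste. In a bounded number of its slots, clients would have to forward a block while still receiving it. Each of these slots is then replaced by $O(L^{1/3})$ short ones.

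\begin{lem}
\label{lem:start}
Let $r\in\{2,3,4,5\}$. There is a schedule, with one session per host and $W+N=O(L^{1/3})$, that gives the file to $r+1$ clients. There is also such a schedule that, in addition, ends with four further clients on and forming a ready quartet. For these four, $W$ counts the terms $w_{i,\tau}$ incurred so far.
\end{lem}

The lemmas are proved in Appendices~\ref{app:hand} and~\ref{app:start}. Together they match the lower bounds (Appendix~\ref{app:main}).

\begin{thm}
\label{thm:single}
With absolute constants, $X_1^*=\Theta(\sqrt L)$ for $n=2$, and $X_1^*=\Theta(n\log L+L^{1/3})$ for $n\ge3$.
\end{thm}

\subsection{Arbitrary Switching Cost}

Theorem~\ref{thm:cube} fails as soon as one additional session is allowed. In Algorithm~\ref{alg:one}, the last client of a chain fetches one block in advance and goes to sleep. It later supplies that block to each of the others in their final slot.

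\begin{algorithm}[t]
\caption{One additional session ($n\ge2$, $H_0=S$)}
\label{alg:one}
\footnotesize
\begin{algorithmic}[1]
\STATE Cut the file into equal blocks $b_1,\dots,b_n$
\STATE In slot $0$, $S$ sends $b_n$ to $H_n$
\STATE For $1\le i<n$ and $1\le j\le n$: in slot $i+j-1$, $H_{j-1}$ sends $b_i$ to $H_j$
\STATE For $1\le j<n$: in slot $n+j-1$, $H_n$ sends $b_n$ to $H_j$
\end{algorithmic}
\end{algorithm}

Its overhead is $n(n+1)+A$, whatever the file size. We now have enough schemes to cover every regime.

\begin{thm}
\label{thm:main}
For all $n\ge3$, $L\ge2$ and $A\ge0$, with absolute constants,
\[
X^*=\Theta\bigl(n\min\{A+\log n,\,n,\,\log L\}+\min\{A,L^{1/3}\}\bigr).
\]
\end{thm}

The proof is in Appendix~\ref{app:main}.

\section{Performance Evaluation}
\label{sec:eval}

Table~\ref{tab} evaluates the formulas for free switching in the homogeneous scenario of \cite{source}: $n=200$, $P=80$~W, $\delta=1$~J and $u=10$~Mbps. Each megabyte contributes $64$ to $L$. We run Algorithm~\ref{alg:double} on groups of $64,64,64,8$ clients in the first row, and on a single group in the others.

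\begin{table}[h]
\centering
\caption{Overhead in joules for $A=0$}
\label{tab}
\begin{tabular}{r|r|r|r}
File & Best fixed partition & Algorithm~\ref{alg:double} & Lower bound\\\hline
1 MB & 3336 & 1768 & 1736\\
10 MB & 9680 & 2000 & 1908\\
100 MB & 25800 & 2000 & 1908\\
1 GB & 40200 & 2000 & 1908
\end{tabular}
\end{table}

The overhead falls by a factor of up to $20$, and what remains is within $5\%$ of the bound of Theorem~\ref{thm:log}. The savings in total energy are smaller, because the unavoidable term $(n+1)L$ dominates. They are $9.7\%$, $5.6\%$, $1.8\%$ and $0.3\%$ in the four rows. We have not optimized the constants in Lemma~\ref{lem:start}, and make no numerical claim for that construction.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Energy in file distribution:}
The closest work is \cite{source}, which was followed by conference and journal papers \cite{nca,ppna}. We take from it the energy model, the view of a slot as a transfer graph, and the observation that a client cannot upload while its first block arrives. Lemma~\ref{lem:basic} extends that observation to all of a client's slots. Sucevic, Andrew and Nguyen \cite{sucevic} study the total on-time of peers with different upload capacities. We know of no earlier tight bound on the overhead with variable blocks or with switching costs.

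\noindent\textbf{Completion time:}
Mundinger, Weber and Weiss \cite{mww} study the minimum makespan with equal blocks, and Goetzmann et al.\ \cite{ghkm} treat unequal capacities. Ganesan and Seshadri \cite{barter} examine the delay caused by requiring peers to trade blocks. Trading is not imposed in our setting, but it is the only way to avoid waste once the server is off.

\noindent\textbf{Collective communication:}
Broadcasting by a scatter followed by an all-gather is standard; see Chan et al.\ \cite{chan}. The all-gather in Algorithm~\ref{alg:double} is that of Bruck et al.\ \cite{bruck}, and doubling arguments are the usual way to bound the number of rounds in this area. Our contribution in Theorem~\ref{thm:free} is the proof that this procedure is optimal or nearly optimal for energy. Lemma~\ref{lem:start} uses the classical technique of pipelining a message in about square-root many packets; see, e.g., \cite{jh}.

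\section{Conclusions}
\label{sec:concl}

For identical hosts with equal upload and download capacities and free switching, the schemes of \cite{source} are optimal among all fixed partitions of the file. Splitting and merging blocks reduces their overhead to about $\log\min\{n,L\}$ per client, and coding cannot go below this. With one session per host, a term of order $L^{1/3}$ becomes unavoidable, and this order is attained for $n\ge3$. The leading constants in Theorems~\ref{thm:single} and~\ref{thm:main} remain open in general, as does the case of hosts that differ in power or capacity.

\appendix

\subsection{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}

Let $\tau_1<\dots<\tau_{m_i}$ be the slots in which client $i$ receives. Let $x_a$ be its amount of data after $\tau_a$, with $x_0=0$. Since $o_{i,\tau_a}\le x_{a-1}$,
\[
x_a\le x_{a-1}+\gamma_{\tau_a}\le 2x_{a-1}+v_{i,\tau_a}.
\]
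Hence $L=x_{m_i}\le\sum_a2^{m_i-a}v_{i,\tau_a}\le2^{m_i-1}v_i$.

The total on-time is $(n+1)L+W$, and the gains of all transfers add up to $nL$. The gains of the server's transfers add up to at most its on-time. Subtracting gives $\sum_i v_i\le L+W$.

Finally, there are $\sum_i m_i$ pairs (host, slot) in which the host sends. Each client is also active without sending in the first slot in which it receives. This gives the bound on $N$. \hfill$\blacksquare$

\subsection{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:log}}
\label{app:free}

\emph{Theorem~\ref{thm:fixed}.}
Let $y$ be the size of the largest block that client $i$ holds before slot $\tau$, or $0$ if it holds none. Then $o_{i,\tau}\le y$, so a block received in this slot has size at most $\gamma_\tau\le y+v_{i,\tau}$. Eventually $i$ holds a block of size at least $L/\beta$. Therefore $v_i\ge L/\beta$, and Lemma~\ref{lem:basic} gives $W\ge L\max\{0,n/\beta-1\}$.

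The same lemma gives $N\ge n\beta+n$. Every host is active in at least $\beta$ slots, so also $N\ge n\beta+\beta$. Thus $X\ge X_{\rm eq}(\beta)$.

If $\beta\ge n/2$, then $X_{\rm eq}(\beta)\ge n^2/2$. Otherwise $X_{\rm eq}(\beta)\ge n\beta+nL/(2\beta)\ge n\sqrt{2L}$. The choice $\beta=\min\{n,\lceil\sqrt L\rceil\}$ gives the matching upper bound. \hfill$\blacksquare$

\emph{Theorem~\ref{thm:log}.}
By Lemma~\ref{lem:basic},
\[
W+N\ge\sum_{i=1}^n\bigl(L2^{1-m_i}+m_i+1\bigr)-L\ge n\phi(L)-L.
\]
For the second bound, let $\bar m$ be the mean of the $m_i$ and put $y=W/n$. By convexity and Lemma~\ref{lem:basic},
\[
2^{1-\bar m}\le\frac1n\sum_i2^{1-m_i}\le\frac{L+W}{nL}\le\frac{1+y}{\mu}.
\]
Consequently
\[
X\ge n(y+\bar m+1)\ge n\bigl(\log\mu+2+y-\log(1+y)\bigr).
\]
The function $y-\log(1+y)$ is smallest at $1+y=1/\ln2$, where it exceeds $-0.09$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:free}}
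\label{app:double}

In Algorithm~\ref{alg:double}, whenever the loop condition is tested, $G_i$ holds exactly $f_i,\dots,f_{i+c-1}$. This is true for $c=1$. In an iteration, $G_i$ sends pieces that it holds, because $e\le c$. It receives $f_{i+c},\dots,f_{i+c+e-1}$, which are new because $c+e\le g$. The loop runs $\lceil\log g\rceil$ times.

It follows that no client wastes time, the server is on for time $|F|$, and each host has at most two sessions. The algorithm adds $g(\lceil\log g\rceil+2)$ to $N$. Running it on the whole file with $g=n$ uses one server session and gives
\begin{equation}
\label{eq:onegroup}
X^*\le n(\log n+3+A).
\end{equation}

Now let $A=0$ and $g=2^{\ell^*}$. Run the algorithm successively on $\lceil n/g\rceil$ groups of at most $g$ clients. Then $W=(\lceil n/g\rceil-1)L$ and $N\le n(\ell^*+2)$. So $X\le n\phi(L)$ always, and $X\le n\phi(L)-L$ if $g$ divides $n$. With Theorem~\ref{thm:log}, this proves (b).

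Write $\log L=\ell+\theta$, with $\ell$ an integer and $0\le\theta<1$. Since $2^\theta\le1+\theta$, we have $\phi(L)\le\log L+3$. Together with \eqref{eq:onegroup} and Theorem~\ref{thm:log}, this proves (a).

For (c), form $\lfloor n/g\rfloor$ groups of $g$ clients and run the algorithm on the first. For each later group, replace the scatter by a single slot of duration $L/g$, placed right after the preceding group finishes. In that slot, member $i$ of the preceding group sends $f_i$ to member $i$ of the new group. No session is interrupted, so each later group adds $g(L/g+2+\ell^*)=g\phi(L)$ to the overhead. The server sends the file directly to the fewer than $g$ clients left over. They and the first group add an amount bounded in terms of $L$ and $A$. Theorem~\ref{thm:log} gives the lower bound. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:cube}}
\label{app:cube}

Let the server be on during $[0,L+w_S]$, and let $H_i$ be on during $[t_i,t_i+L+w_i]$. Nothing is transferred before time $0$, so we may assume $0\le t_1\le t_2\le\dots\le t_n$. The server must emit the whole file after $t_1$, so $t_1\le w_S$. Hence $t_1+w_1\le W$, and both $S$ and $H_1$ are off after time $L+W$.

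Consider a slot that begins at time $t$ and in which $H_i$ is on. At that time the clients jointly hold at most $t$ units of data, while $H_i$ holds at least $t-t_i-w_i$. So a transfer from a client to $H_i$ has gain at most $t_i+w_i$. This is at most $W$ for $H_1$, and at most $t_2+W$ for $H_2$.

The gains of $H_1$ and $H_2$ add up to $2L$, of which the server supplies at most $L+W$. There are at most $N$ transfers. Therefore
\begin{equation}
\label{eq:early}
L\le W+N(t_2+W).
\end{equation}

Next, let $c$ be the total duration of the slots after time $t_2$ in which $S$ sends to $H_1$. The server gives $H_1$ at most $t_2+c$ units, so
\begin{equation}
\label{eq:first}
L\le t_2+c+NW.
\end{equation}
All data reach the set $\{H_2,\dots,H_n\}$ in blocks sent by $S$ or $H_1$ during $[t_2,L+W]$. The server spends time $c$ of this interval sending to $H_1$. Hence
\begin{equation}
\label{eq:cut}
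L\le2(L+W-t_2)-c.
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:cut} gives $t_2\le(N+2)W$. Substituting in \eqref{eq:early} gives $L\le W(N^2+3N+1)$. Since $N\ge2$, the right side is at most $3WN^2\le(W+N)^3=X^3$.

If $n=2$, then $H_2$ finishes no earlier than $t_2+L$, and its last block comes from $S$ or $H_1$. So $t_2\le W$, and \eqref{eq:early} gives $L\le W+2NW\le(W+N)^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:three}}
\label{app:three}

Let $\tau^*$ be the first slot by whose end the server has been on for total time at least $L$. No client has the whole file when $\tau^*$ begins. After $\tau^*$, the server is on for time at most $w_S$.

In each slot, the transfers divide the hosts that are on into disjoint directed cycles and paths. A path may be a single host. The server, if on, begins a path. Call a client \emph{sponsored} if it ends the server's path in some slot $\tau\le\tau^*$ with $\gamma_\tau\ge1$. We divide the clients into three classes.

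\emph{Unsponsored clients.}
Let $\mathcal U$ be this class. We claim that $\sum_{j\in\mathcal U}v_j\le W+N$. Fix a slot $\tau$, and a client $j$ that is on and does not end the server's path. If $j$ sends to $i$, then $v_{j,\tau}=w_{i,\tau}$. If $j$ does not send, it ends a path whose first host is a client $i$, and $v_{j,\tau}=\gamma_\tau=w_{i,\tau}$. The map $j\mapsto i$ is injective. So these terms, over all slots, add up to at most $W-w_S$.

In the remaining terms an unsponsored client ends the server's path, so $\tau>\tau^*$ or $\gamma_\tau<1$. There is at most one such term per slot, and the server is active in that slot. The terms of the first kind add up to at most $w_S$, and those of the second kind to at most $N$. This proves the claim.

By Lemma~\ref{lem:basic} and the inequality $y\ge\log y$, every client has $m_j+v_j\ge\log L$. Summing over $\mathcal U$ gives
\[
|\mathcal U|\log L\le2N+W\le2X.
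\]

\emph{Sponsored clients with one session.}
Suppose there are $q$ of them, and choose a sponsoring slot for each. These slots are distinct, say $\tau_1<\dots<\tau_q\le\tau^*$. The client of slot $\tau_a$ is still incomplete when $\tau^*$ begins, so it is on in all of $\tau_a,\dots,\tau_q$. In each of these slots it is active or wastes at least $1$. Hence $q^2/2\le N+W\le X$.

\emph{Sponsored clients with several sessions.}
If there are $q'$ of them, then $q'A\le RA\le X$.

Some class has at least $n/3$ members, so
\[
X\ge\min\{n\log L/6,\;n^2/18,\;nA/3\}.
\]
In a single-session scheme the third class is empty, and the last term can be dropped. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:hand}}
\label{app:hand}

In every slot each host sends at most one block and receives at most one. Client $Q_i$ holds $p_iq_i$ from the start. We check that $Q'_i$ holds $p_i^j$ in time. Let $x$ be the total size of $p_i^0,\dots,p_i^{j-1}$. When iteration $j$ begins, $Q'_i$ has received the first $\varepsilon+2x$ units of $p_iq_i$. The piece $p_i^j$ ends at position $x+\max\{x,\varepsilon\}\le\varepsilon+2x$, as required.

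Initially $Q_i$ lacks exactly $p_{i-1}$ and $p_{i+1}$, and it receives both during the loop. The first slot and the loop together last $\varepsilon+L/4$. In this time each of the eight clients gains $L/4$, so each wastes $\varepsilon\le1$.

The new clients now hold the four disjoint quarters $p_iq_i$. In each of the last two slots, each of them receives a new quarter, with no waste. Afterwards all hold $p_0q_0$ and $p_1q_1$. In addition, those of even index hold $p_2q_2$ and those of odd index hold $p_3q_3$. So they form a ready quartet.

The old clients are active in all slots up to the end of the loop, and the new ones in all slots. There are $2J+5=O(\log L)$ slots. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:start}}
\label{app:start}

The schedule involves at most $11$ hosts. It uses $\beta$ blocks of size $s=L/\beta$, with $\beta$ fixed below.

\subsubsection{Relay slots}

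We first allow \emph{relay slots} of duration $s$. In such a slot each host still sends and receives at most one block. However, a block may travel along a whole path, provided that the first host of the path already holds it.

A relay slot can be replaced by legal slots as follows. Cut each block into $f=\lceil\sqrt s\,\rceil$ equal pieces and use $f+10$ slots of duration $s/f$. A transfer preceded by $e$ others on its path carries piece $a$ in slot $a+e$. All hosts that were on in the relay slot stay on throughout. Each of them is on for at most $10\sqrt s$ additional time and is active in at most $f+10$ slots. So the replacement interrupts no session and adds $O(1+\sqrt s)$ to $W+N$.

\begin{lem}
\label{lem:clean}
Consider a group of clients and a set $\mathcal B$ of blocks. Suppose that every block of $\mathcal B$ is held by some member, and that every member lacks exactly $D$ blocks of $\mathcal B$. Then the group can complete $\mathcal B$ by itself in $D$ relay slots, with every member receiving a new block in each.
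\end{lem}

\begin{IEEEproof}
Suppose $D>0$. Divide the members into classes according to the subset of $\mathcal B$ that they hold. There are at least two classes, since otherwise some block would be held by nobody. The subsets are distinct and of equal size, so none contains another. Arrange the classes in a cycle, and the members of each class in a path. The last member of each class sends a block of $\mathcal B$ that the next class lacks, and this block is relayed along the path of that class. The hypotheses now hold with $D-1$.
\end{IEEEproof}

\subsubsection{Two kinds of slot}

Call the $r+1$ clients $C,Y_1,\dots,Y_r$, and the four further clients $U_1,U_2,V_1,V_2$. In each slot in which it is on, the server issues a \emph{fresh} block, one that it has not sent before. Client $C$ receives it in the same slot, so $C$ always holds all issued blocks.

A \emph{gift slot} $(Z,b)$ is defined for a client $Z\ne C$ that is on and an issued block $b$ that $Z$ lacks. It is a relay slot. The fresh block is relayed from $S$ through all clients that are on except $Z$, with $C$ last, while $C$ sends $b$ to $Z$. In an \emph{empty} gift slot, the fresh block is relayed through all clients that are on.

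A \emph{chain slot} is an ordinary slot along a path that begins with $S,C$. Every client on the path except the last must have a \emph{token}: a block that it holds and no later client on the path holds. The server sends a fresh block to $C$, and each of these clients sends its token to its successor. The block that a client receives becomes its new token. The old tokens are distinct and each moves one step, so the new tokens are valid. Chain slots can therefore be repeated.

\subsubsection{The schedule}

Put $\kappa=\lceil L^{1/3}\rceil+22$ and $\beta=2\kappa+5r+15$.

\emph{Phase 0.} Switch on $S$ and $C$. In $r+3$ slots, $S$ sends $C$ the blocks $a_0,\dots,a_{r-1},e_1,e_2,e_3$.

\emph{Phase 1.} Switch on $Y_1,\dots,Y_r$. Run the gift slots $(Y_j,a_j)$ for $j=1,\dots,r-1$.

\emph{Phase 2.} Run $\kappa$ chain slots along $S,C,Y_1,\dots,Y_r$. The initial tokens are $a_0$ for $C$ and $a_j$ for $Y_j$. Let $\mathcal O$ be the set of the $\kappa$ blocks that $Y_r$ receives in this phase. The only client holding $e_1,e_2,e_3$ is still $C$.

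\emph{Phase 3.} Switch on $U_1,U_2,V_1,V_2$. Run the gift slots $(U_1,e_1)$, $(U_2,e_2)$ and $(V_1,e_3)$. These slots move no token left by Phase 2 and no block of $\mathcal O$.

\emph{Phase 4.} Run $\kappa$ chain slots along
\[
S,\,C,\,U_1,\,U_2,\,Y_1,\dots,Y_r .
\]
The initial tokens are those left by Phase 2, together with $e_1$ for $U_1$ and $e_2$ for $U_2$. In the same slots $Y_r$, whose upload is free, sends the blocks of $\mathcal O$ to $V_1$ one by one. Client $V_1$ sends $V_2$ first $e_3$, and then always the block it received in the preceding slot.

A block that $U_1$ receives in Phase 4 is held at that moment by no client other than $C$. It is therefore not in $\mathcal O$, and neither $V_1$ nor $V_2$ obtains it. All but the last of these blocks also reach $U_2$. Similarly, all but one block of $\mathcal O$ reach both $V_1$ and $V_2$, and none reaches $U_1$ or $U_2$.

We thus have disjoint sets $\mathcal B_U$ and $\mathcal B_V$ of $\kappa-1$ blocks each. Within the quartet, the blocks of $\mathcal B_U$ are held by exactly $U_1,U_2$, and those of $\mathcal B_V$ by exactly $V_1,V_2$.

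So far $2\kappa+2r+5$ blocks have been issued, so at most $2r+7$ of them are held by no member of the quartet. Each $Y_j$ has received a new block in every slot after Phase 0. So it lacks exactly $r+3$ issued blocks.

\emph{Phase 5.} Run $3r+10$ gift slots. First give $Y_1$ each issued block that no $Y_j$ holds. Then give $U_1$ each issued block that no member of the quartet holds. Any remaining gift slots are empty. Every fresh block of this phase reaches both $Y_2$ and $U_2$; here we use $r\ge2$.

All $\beta$ blocks have now been issued, and $S$ and $C$ switch off. The $Y_j$ jointly hold the file, and so does the quartet. No block of $\mathcal B_U\cup\mathcal B_V$ was sent to the quartet in this phase.

\emph{Phase 6.} Each $Y_j$ lacks $r+3$ blocks. By Lemma~\ref{lem:clean}, the $Y_j$ finish in $r+3$ relay slots and then switch off.

Let $\mathcal B$ consist of the $5r+17$ blocks outside $\mathcal B_U\cup\mathcal B_V$. Each member of the quartet has received $\kappa+3r+13$ blocks, of which $\kappa-1$ lie outside $\mathcal B$. So it lacks exactly $2r+3$ blocks of $\mathcal B$. By Lemma~\ref{lem:clean}, the quartet completes $\mathcal B$ in $2r+3$ relay slots. The first $r+3$ of them are the slots used by the $Y_j$.

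Now $U_1,U_2$ lack exactly $\mathcal B_V$, and $V_1,V_2$ lack exactly $\mathcal B_U$. Each of these sets has total size $(\kappa-1)s$, which exceeds $L/4$ because $\kappa>22$ and $r\le5$. Choose a part of each, of size $(\kappa-1)s-L/4$. In one ordinary slot, $U_i$ and $V_i$ exchange these two parts, for $i=1,2$. Then $(U_1,V_1,U_2,V_2)$ is a ready quartet.

If there are no further clients, omit Phases 3 and 4 and every step that concerns the quartet, and take $\beta=\kappa+5r+12$.

\subsubsection{Cost}

Every host has one session. Before the relay slots are replaced, the server is on for time $\beta s=L$, and every client gains at full rate whenever it is on. So there is no waste. There are $O(\kappa)$ slots, of which $O(1)$ are relay slots, and $s\le L^{2/3}$. After the replacement, $W+N=O(\kappa+\sqrt s)=O(L^{1/3})$. \hfill$\blacksquare$

\subsection{Proofs of Theorems~\ref{thm:single} and~\ref{thm:main}}
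\label{app:main}

Suppose a ready quartet is on. By Lemma~\ref{lem:hand}, consecutive hand-overs serve any number of further quartets, with no additional session and overhead $O(\log L)$ each. The last quartet finishes in one slot without waste: each $Q_i$ sends $Q_{i+1}$ the part $F_1$ or $F_2$ that it lacks. We call this sequence the \emph{continuation}.

We also use the estimate
\begin{equation}
\label{eq:absorb}
n\log L\le n\min\{n,\log L\}+O(L^{1/3}).
\end{equation}
It holds because $n<\log L$ implies $n\log L<\log^2L$.

\emph{Theorem~\ref{thm:single}.}
For $n\ge3$, write $n=r+1+4q$ with $r\in\{2,3,4,5\}$ and $q\ge0$. Apply Lemma~\ref{lem:start}, followed by the continuation if $q\ge1$. This gives $X_1^*=O(L^{1/3}+n\log L)$. The lower bound follows from Theorems~\ref{thm:cube} and~\ref{thm:three} and from \eqref{eq:absorb}.

For $n=2$, pipeline $\beta=\lceil\sqrt L\rceil$ equal blocks along $S,H_1,H_2$. Then $W=L/\beta$ and $N=3\beta+1$, which matches Theorem~\ref{thm:cube} up to a constant factor. \hfill$\blacksquare$

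\emph{Theorem~\ref{thm:main}.}
Put $M=\min\{A+\log n,n,\log L\}$. Considering the cases $\mu=n$ and $\mu=L$ separately shows that
\[
M\le\min\{A,n,\log L\}+\log\mu .
\]
So Theorems~\ref{thm:log} and~\ref{thm:three} give $nM\le19X$ for every scheme. A scheme with $R\ge1$ has $X\ge A$, and one with $R=0$ has $X\ge L^{1/3}$. Hence
\[
20X^*\ge nM+\min\{A,L^{1/3}\}.
\]

For the upper bound we need two more schemes. The first is Algorithm~\ref{alg:one}. The server sends in slots $0,\dots,n-1$. For $j<n$, client $H_j$ receives one new block in each of the slots $j,\dots,j+n-1$. In each of the slots $j+1,\dots,j+n-1$ it forwards the block received in the preceding slot. Client $H_n$ receives in slot $0$ and in slots $n,\dots,2n-2$, and it sends only in the latter. So the scheme is feasible, with $W=0$, $N=n(n+1)$ and $R=1$. Thus
\begin{equation}
\label{eq:square}
X^*\le n(n+1)+A.
\end{equation}

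For the second scheme, let $n\ge4$ and cut the file into parts $F_0,F_1,F_2$ of sizes $L/2,L/4,L/4$. Choose clients $Q_0,\dots,Q_3$ and a set $\mathcal K$ of $n\bmod4$ other clients. Run Algorithm~\ref{alg:double} three times: for $F_0$ on $\mathcal K\cup\{Q_0,\dots,Q_3\}$, for $F_1$ on $\mathcal K\cup\{Q_0,Q_2\}$, and for $F_2$ on $\mathcal K\cup\{Q_1,Q_3\}$. This gives the file to $\mathcal K$ and makes the quartet ready. It takes $O(1)$ slots and sessions and has no waste. The continuation then gives
\begin{equation}
\label{eq:relay}
X^*=O(n\log L+A).
\end{equation}
For $n=3$, \eqref{eq:relay} follows from \eqref{eq:square}.

If $M=A+\log n$, then \eqref{eq:onegroup} gives $X^*=O(nM)$. Otherwise $M=\min\{n,\log L\}$. In that case \eqref{eq:square} and \eqref{eq:relay} give $X^*=O(nM+A)$, while Theorem~\ref{thm:single} and \eqref{eq:absorb} give $X^*\le X_1^*=O(nM+L^{1/3})$. Taking the smaller of the two completes the proof. \hfill$\blacksquare$

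\end{document}
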